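# An Event-Rate Theorem for Distributed Observers with Bounded Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a distributed observer has to communicate. We consider $N$ agents that jointly observe an $n$-dimensional linear time-invariant (LTI) system through measurements with known componentwise noise bounds. The agents share the model and a clock, and packets arrive without delay. Each agent must estimate every linear function of the state with a worst-case error at most $K$ times that of the best centralized estimator. Let $h$ be the sum of the real parts of the unstable eigenvalues. On a complete graph and for every $K>2$, we construct a node-based event-triggered observer whose event rate, summed over all agents, is at most $h/\ln K$ plus an arbitrarily small amount. It has a positive minimum inter-event time (MIET), and neither guarantee depends on $N$ or on the sensors. For $N\ge\max\{n,2\}$ and worst-case sensors, the rate $h/\ln K$ is optimal among deterministic protocols if the unstable eigenvalues are real, and within a factor of two otherwise. On any connected graph of that size, for exponentially unstable systems and $K$ above a system-dependent constant, the optimal worst-case rate has order $(\gamma a+h)/\ln K$ for node-based and $Na/\ln K$ for edge-based communication. Here $\gamma$ is the domination number and $a$ is the largest real part of an eigenvalue. Finally, there are systems with $n=O(\ln N)$ for which time-triggered protocols need a rate proportional to $N$, as does every deterministic protocol if $K<2$.

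**Keywords:** Distributed observers, event-triggering mechanisms, fundamental limits, set-membership estimation, minimum inter-event times (MIETs).

## 1. Introduction

A distributed observer lets every agent of a network reconstruct a state that no single agent may be able to observe. With persistent communication, joint detectability and connectivity suffice for this task [2–4].

Event-triggering mechanisms are meant to remove the transmissions that are not needed. Liu, Li and Li [1] combined the observer of [4] with dynamic triggers in the sense of [5]. For noise-free measurements, they obtained exponential convergence and positive MIETs in both node-based and edge-based form. Their guarantees apply to each agent or link separately. The resulting bound on the total traffic therefore grows at least linearly with $N$, just as for periodic sampling. *It is thus unclear how many transmissions are really necessary, and whether the choice between node-based and edge-based triggering affects the answer.*

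Several lines of work bear on this question. On a common bus, agents can trigger against a shared estimate [6,7]. Silence can be used as information [8], and events can be tied to information gain [9]. These works give error bounds or experimental savings. For a scalar Brownian motion, triggering reduces the variance by a factor of three at equal rate [10]. Data-rate theorems [11,12] involve the entropy $h$, but they count bits, and so they give no lower bound when packets carry real vectors, as in [1]. *To our knowledge, the least number of events needed for nearly centralized accuracy has not been determined for networks with bounded noise.*

We study this number for the system of [1] with bounded measurement noise. Noise is essential, since without it finitely many real-valued packets determine the state forever. The contributions are as follows.

1) **An exact event rate.** On a complete graph, a total rate arbitrarily close to $h/\ln K$ suffices to come within a factor $K>2$ of the centralized error, for any number of agents (Theorem 1). The MIET is an intrinsic property of the trigger. For worst-case sensors and $N\ge\max\{n,2\}$, no deterministic protocol does better when the unstable eigenvalues are real, and none gains more than a factor of two in general (Theorem 3).

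2) **Node-based versus edge-based triggering.** For exponentially unstable systems and sufficiently large $K$, we determine both worst-case rates up to absolute constants on every connected graph with $N\ge\max\{n,2\}$ (Theorems 2 and 4). The node-based rate depends on the graph only through its domination number. The edge-based rate is proportional to $N$.

3) **Necessity of triggering and of the factor two.** For diagonalizable systems with positive real eigenvalues and dimension at least a $K$-dependent multiple of $\ln N$, suitable sensors force every agent to transmit at a fixed rate if the protocol is time-triggered, or if $K<2$ (Theorem 5). The saving due to event-triggering can therefore be exponential in $n$.

Counting updates by the volume they remove is the idea behind the halving algorithm [14] and cutting-plane methods. The closest use we know is [15], where cutting planes outperform sampling in static distributed regression. The new ingredient here is a trigger for which an event divides the volume by $\theta$, while silence is as informative as a measurement with $\theta$ times the noise. The equality of these two factors gives the sharp constant.

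Section 2 formulates the problem, and Section 3 constructs the observer. Section 4 proves the lower bounds and treats the edge-based case. Sections 5 and 6 give examples and conclusions.

## 2. Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_\infty$ for the maximum norm, and $\operatorname{vol}$ for volume. A convex body is a compact convex set with nonempty interior, and $Z-Z=\{z-z':z,z'\in Z\}$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity, and put $r_j=\max\{0,\operatorname{Re}\lambda_j\}$. An eigenvalue is called unstable if $r_j>0$. Define
$$a=\max_j r_j,\qquad h=\sum_j r_j,\qquad h_*=\sum_{j:\ \operatorname{Im}\lambda_j\ge0} r_j .$$
Then $h/2\le h_*\le h$, and $h_*=h$ if the unstable eigenvalues are real.

### 2.2 Graph Theory

The agents $1,\dots,N$, with $N\ge2$, are the nodes of a connected undirected graph $\mathcal G$. A set of nodes is dominating if every other node has a neighbor in it. The domination number $\gamma$ is the smallest size of such a set.

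There is a connected dominating set with at most $3\gamma-2$ nodes [17]. Indeed, if a dominating set is disconnected, two of its components are at distance at most three, and adding at most two nodes merges them.

### 2.3 Problem Formulation

Consider
$$\dot x=Ax,\qquad y_i=H_ix+v_i,\qquad \|v_i(t)\|_\infty\le1, \tag{1}$$
where $x(0)\in\mathbb R^n$ is arbitrary and each $v_i$ is continuous. Any known positive componentwise noise bounds reduce to (1) by scaling the outputs. A pair $(x,v)$ satisfying (1) is a *scenario*.

We put $H=\operatorname{col}\{H_i\}$ and assume that $(A,H)$ is observable. For a detectable pair, the constructions apply to its observable part. All agents know $A$, $H$ and $\mathcal G$, and have a common clock.

**Protocols.** To allow instantaneous reactions, events are indexed by hybrid times $(t,\ell)\in[0,\infty)\times\mathbb N$ in lexicographic order. At each hybrid time, every agent decides whether to transmit and what to send. The decision is a deterministic function of that hybrid time, the agent's measurements on $[0,t]$, and the packets it received earlier, including their senders and times. Packet contents are unrestricted and delivery is immediate.

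A *node-based* transmission reaches all neighbors, and an *edge-based* transmission reaches one. A protocol is *time-triggered* if the senders and times of its transmissions do not depend on the scenario.

Every scenario must have an execution in which the total number $M(t)$ of transmissions in $[0,t]$ is finite for all $t$. The *rate* of a protocol is the supremum over scenarios of $\limsup_{t\to\infty}M(t)/t$. The MIET of a node-based protocol is the infimum, over scenarios and agents, of the time between two transmissions of the same agent.

We will use the following *first-difference principle*. If two executions differ, consider the earliest hybrid time at which they do. Some agent then acts differently after receiving identical packets. Its measurements must already have differed, and it transmits at that time in at least one of the two executions.

**Accuracy.** Define
$$\mathcal B_t^i=\{z:\|H_ie^{As}z\|_\infty\le1\ \text{for all } s\in[0,t]\},\qquad \mathcal B_t=\bigcap_i\mathcal B_t^i,$$
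$$\mathcal X_t=e^{At}\mathcal B_t,\qquad \rho_t(c)=\sup_{\xi\in\mathcal X_t}c^{\mathrm T}\xi .$$
For $t>0$, the set $\mathcal B_t$ is a symmetric convex body, and it decreases with $t$.

It is classical that $\rho_t(c)$ is the least worst-case error in $c^{\mathrm T}x(t)$ for an estimator that sees all measurements [13]. Indeed, for $z\in\mathcal B_t$, both initial states $\pm z$ are consistent with zero measurements. Conversely, two initial states consistent with the same measurements differ by an element of $2\mathcal B_t$.

A protocol is *$K$-accurate* if there is a time $t_{\rm s}>0$ such that, for all $t\ge t_{\rm s}$ and all $c$, every agent can form from its information an estimate of $c^{\mathrm T}x(t)$ with error at most $K\rho_t(c)$ in every scenario.

**Lemma 1.** *A protocol is $K$-accurate from time $t_{\rm s}$ if and only if any two scenarios that give some agent the same information at a time $t\ge t_{\rm s}$ satisfy $x(0)-x'(0)\in2K\mathcal B_t$.*

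*Proof.* Accuracy gives $c^{\mathrm T}(x(t)-x'(t))\le2K\rho_t(c)$ for all $c$. Since $\mathcal X_t$ is closed and convex, $x(t)-x'(t)\in2K\mathcal X_t$. Conversely, the agent can output the midpoint of the range of values of $c^{\mathrm T}x(t)$ consistent with its information. ∎

The quantity studied in this paper is
$$R(A,\mathcal G,K)=\sup_{H}\ \inf\{\text{rates of $K$-accurate node-based protocols}\},$$
where $H_1,\dots,H_N$ range over all matrices with $(A,H)$ observable. We define $R_{\rm edge}$ in the same way for edge-based protocols, and $R_{\rm time}$ for time-triggered node-based protocols.

### 2.4 Prediction and Volume Estimates

Let $\mathcal F$ be the linear span of the entries of $t\mapsto e^{At}$, and define
$$\kappa(u)=\sup\Big\{\max_{[0,1+u]}|f|:\ f\in\mathcal F,\ \max_{[0,1]}|f|\le1\Big\}.$$
This nondecreasing function depends only on $A$. For $A=aI_n$ it equals $e^{au}$.

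**Lemma 2.** *(i) We have $\kappa(u)\to1$ as $u\downarrow0$, and $\kappa(u)\le C_A(1+u)^ne^{au}$ for a constant $C_A$. For $t\ge1$,*
$$\mathcal B_t^i\subset\kappa(u)\mathcal B_{t+u}^i,\qquad \mathcal B_t\subset\kappa(u)\mathcal B_{t+u}. \tag{2}$$
*(ii) There is $c_0>0$ such that $\operatorname{vol}\mathcal B_t\ge c_0(1+t)^{-n^2}e^{-ht}$.*

*Proof.* (i) The space $\mathcal F$ is finite-dimensional and consists of analytic functions, so $\max_{[0,1]}|f|$ is a norm on it. Its unit ball has bounded coefficients in a fixed basis. This gives equicontinuity on bounded intervals and the growth bound. Since $\mathcal F$ is shift-invariant, (2) follows by applying the definition of $\kappa$ on the window $[t-1,t]$.

(ii) A real Jordan basis $\zeta_1,\dots,\zeta_n$ satisfies
$$\|He^{As}\zeta_j\|_\infty\le C(1+t)^ne^{r_jt},\qquad 0\le s\le t. \tag{3}$$
Hence $\mathcal B_t$ contains the convex hull of the points $\pm\zeta_j/(C(1+t)^ne^{r_jt})$. ∎

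Fix $\theta\ge2$ and $\beta>0$. Given a convex body $Z$ and a nonzero row vector $g$, call $y\in\mathbb R$ *likely* if
$$\operatorname{vol}\{z\in Z:|gz-y|\le\beta\}>\theta^{-1}\operatorname{vol}Z .$$

**Lemma 3.** *Any two likely values differ by at most $2(\theta-1)\beta$.*

*Proof.* Let $\varphi$ be the density of $gz$ for $z$ uniform on $Z$. By Brunn's theorem [16], $\varphi^{1/(n-1)}$ is concave on its support. For $n=1$, $\varphi$ is constant there. In both cases its superlevel sets are intervals.

Suppose that $y$ and $y'$ are likely and $y'-y>2(\theta-1)\beta$. The windows of radius $\beta$ around them are disjoint. Each has mass greater than $1/\theta$, so each contains a point where $\varphi>1/(2\theta\beta)$. This inequality then holds on the gap between the windows, whose length exceeds $2(\theta-2)\beta$. The total mass exceeds $2/\theta+(\theta-2)/\theta=1$, a contradiction. ∎

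## 3. Node-based Event-Triggered Distributed Observer

### 3.1 Observer Design

The parameters are $\theta\ge2$, $\beta>1$ and $T>0$. Put $t_k=1+kT$. Round $k$ takes place during $[t_k,t_{k+1})$ and uses the measurements on $[0,t_k]$. The agents maintain a common convex body $Z$ of candidate initial states. The delivery of their reports is specified in Section 3.3.

In round $k$, the *local fit* $z_i$ of agent $i$ is the point of least norm with $\|H_ie^{As}z_i-y_i(s)\|_\infty\le1$ on $[0,t_k]$. It exists because $x(0)$ is feasible, and
$$x(0)-z_i\in2\mathcal B_{t_k}^i. \tag{4}$$
In round $0$ every agent reports $z_i$, and $Z$ is initialized as $\bigcap_i(z_i+2\beta\mathcal B_1^i)$.

In each round $k\ge1$, the agents take turns in a fixed order. A *sample* of agent $i$ is a pair $(g,y)$, where $g$ is a row of $H_ie^{As}$ for some $s\in[0,t_k]$ and $y$ is the corresponding entry of $y_i(s)$. The row $g$ is *wide* if $\max_{z,z'\in Z}g(z-z')>2\theta\beta$. The event-triggering mechanism is
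$$\text{agent $i$ reports}\iff\text{it has a sample $(g,y)$ with $g$ wide and $y$ not likely.} \tag{5}$$

A report consists of $z_i$ and one such sample, selected by any fixed rule. It leads to the update
$$Z\leftarrow\{z\in Z:|gz-y|\le\beta\}\cap(z_i+2\beta\mathcal B_{t_k}^i). \tag{6}$$
If agent $i$ is silent, the update is
$$Z\leftarrow\{z\in Z:\operatorname{dist}(gz,I_g)\le\beta\ \text{for every wide row $g$ of agent } i\}, \tag{7}$$
where $I_g$ is the smallest closed interval containing the likely values for $g$. The right side of (7) depends only on $Z$ and the model, so every agent can compute it.

Let $Z_k$ be the body at the end of round $k$. For $t\in[t_{k+1},t_{k+2})$, each agent estimates $c^{\mathrm T}x(t)$ by the midpoint of the interval $c^{\mathrm T}e^{At}Z_k$. Taking the coordinate vectors for $c$ gives its state estimate.

### 3.2 Accuracy Analysis

**Lemma 4.** *In every scenario and for all $k\ge0$,*
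$$x(0)+(\beta-1)\mathcal B_{t_k}\subset Z_k,\qquad Z_k-Z_k\subset2\theta\beta\,\mathcal B_{t_k}. \tag{8}$$
*If every agent knows $Z_k$ by time $t_{k+1}$, the observer is $\theta\beta\kappa(2T)$-accurate.*

*Proof.* Let $z\in x(0)+(\beta-1)\mathcal B_{t_k}$. Every sample taken up to $t_k$ satisfies $|gz-y|\le\beta$. Hence $z$ lies in the slab in (6). It also survives (7), because silence means that $y\in I_g$ for every wide row. By (4) and $2+(\beta-1)\le2\beta$, it lies in every set $z_i+2\beta\mathcal B_{t_{k'}}^i$ used in a round $k'\le k$. This proves the first inclusion and shows that $Z$ always has nonempty interior.

After a report, including one in round $0$, the width of $Z$ along each row of agent $i$ is at most $4\beta\le2\theta\beta$. After a silent turn, Lemma 3 bounds the width along each previously wide row by $2(\theta-1)\beta+2\beta=2\theta\beta$. Later turns only shrink $Z$. Thus no row is wide at the end of the round, which is the second inclusion.

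For $t\in[t_{k+1},t_{k+2})$, (2) gives $Z_k-Z_k\subset2\theta\beta\kappa(2T)\mathcal B_t$. Since $x(0)\in Z_k$, the midpoint estimate has the stated accuracy. ∎

### 3.3 Event Rate and Inter-Event Time Analysis

**Lemma 5.** *The number of reports in rounds $1,\dots,k$ is at most*
$$\frac{ht_k+n^2\ln(1+t_k)+C}{\ln\theta},$$
*where $C$ depends on neither $k$ nor the scenario. The number of reports in a single round $k\ge1$ is at most*
$$b=\frac{n}{\ln\theta}\,\ln\frac{2\theta\beta\kappa(T)}{\beta-1}.$$

*Proof.* A reported value is not likely, so (6) divides $\operatorname{vol}Z$ by at least $\theta$. No update increases the volume. If rounds $j+1,\dots,k$ contain $m$ reports, then (8) gives
$$\theta^m\le\frac{\operatorname{vol}Z_j}{\operatorname{vol}Z_k}\le\Big(\frac{2\theta\beta}{\beta-1}\Big)^n\frac{\operatorname{vol}\mathcal B_{t_j}}{\operatorname{vol}\mathcal B_{t_k}}. \tag{9}$$
For $j=0$ apply Lemma 2(ii), and for $j=k-1$ apply (2). ∎

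**Theorem 1.** *Consider (1) on a complete graph. Let $K>2$ and $\delta>0$, and let $\tau>0$ satisfy $2\kappa(\tau)<K$. There are parameters $\theta,\beta,T$, independent of $N$ and $H$, for which the observer (5)–(7) is $K$-accurate, has MIET at least $\tau$, and has rate at most $h/\ln K+\delta$.*

*Proof.* Choose $\theta\in[2\kappa(\tau),K)$ with $h/\ln\theta\le h/\ln K+\delta$. By Lemma 2(i), there are $\beta>1$ and $T>0$ with $\theta\beta\kappa(2T)\le K$. Agent $i$ takes its turn at time $t_k+iT/(N+1)$. Each report is then one transmission, heard by everyone. Lemmas 4 and 5 give the accuracy and the rate.

If agent $i$ reports in round $k$, then from that moment on
$$Z-Z\subset4\beta\mathcal B_{t_k}^i\subset4\beta\kappa(\tau)\mathcal B_{t_k+\tau}^i\subset2\theta\beta\mathcal B_{t_k+\tau}^i .$$
It therefore has no wide row in any later round $k'$ with $t_{k'}\le t_k+\tau$. By (5), it stays silent in those rounds. ∎

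**Remark 1.** As in [1], the MIET follows from the triggering condition itself. It does not shrink as $T\to0$. The bound in [1] deteriorates with the node degree and the coupling gain, whereas $\tau$ depends only on $A$ and $K$. If $a>0$, Lemma 2(i) permits $\tau=(1-o(1))\ln K/a$ as $K\to\infty$, which is asymptotically optimal for worst-case sensors by Theorem 3. On the other hand, our observer needs more global knowledge and computation than that of [1], and its listening slots have length of order $T/N$.

**Theorem 2.** *On any connected graph and for any $\theta\ge2$, $\beta>1$ and $T>0$, the observer (5)–(7) has a node-based implementation that is $\theta\beta\kappa(2T)$-accurate and satisfies*
$$\text{rate}\le\frac{12\gamma}{T}+\frac{2h}{\ln\theta},\qquad \text{MIET}\ge\underline\tau:=\frac{T}{24\gamma+2b}.$$

*Proof.* Choose a connected dominating set of $p\le3\gamma$ agents, called heads. Make every other agent a member of one adjacent head. In each round, the list of that round's reports travels along a depth-first tour of a rooted spanning tree of the heads. This takes $2(p-1)$ transmissions.

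When a head first holds the list, it takes its own turn and broadcasts the list. Its members then take their turns in slots of length $T/(2N)$. If a member reports, the head adds the report to the list and repeats it within the same slot. The repetitions are omitted in round $0$, where no decision depends on them. After the tour, each head broadcasts the final list, starting from the root and moving outward. Every transmission by a head is followed by a pause of length $\underline\tau$, during which the procedure is suspended.

Members hear their head, so they can time their slots. The order of turns is fixed, so the list also identifies the agents that were silent. Each agent thus knows $Z$ at its turn and knows $Z_k$ at the end of the round.

A round $k\ge1$ with $m$ reports uses at most $4p+2m$ transmissions, of which at most $4p+m$ are made by heads. By Lemma 5, every round lasts less than $T/2+(12\gamma+b)\underline\tau=T$. Any two transmissions of one agent are separated by a pause. Lemmas 4 and 5 complete the proof. ∎

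### 3.4 A Least-Squares Trigger and Process Disturbances

Volume computations can be avoided at a small cost. Let the agents share a pair $(\hat z,P)$, initially $(0,I_n)$, and fix $\vartheta>1$. In its turn in round $k\ge0$, an agent examines its samples from $[t_{k-1},t_k]$, where $t_{-1}:=0$. While one of them has $|y-g\hat z|>\vartheta$, it performs, in this order,
$$P^{-1}\leftarrow P^{-1}+g^{\mathrm T}g,\qquad \hat z\leftarrow\hat z+Pg^{\mathrm T}(y-g\hat z). \tag{10}$$
It then broadcasts the samples it used, if there are any. This is a sequential form of the innovation-triggered Kalman filter of [7]. The potential used below is familiar from online regression [18].

**Proposition 1.** *On a complete graph, this protocol is $(\vartheta+1)\kappa(2T)$-accurate, has MIET at least $T$, and has rate at most $h/\ln\vartheta$.*

*Proof.* Put $V=(\hat z-x(0))^{\mathrm T}P^{-1}(\hat z-x(0))$. Before an update, let $\nu=y-g\hat z$, $S=1+gPg^{\mathrm T}$ and $v=y-gx(0)$. Completing the square and using the matrix determinant lemma gives
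$$V^+=V+v^2-\nu^2/S,\qquad \ln\det P^+=\ln\det P-\ln S .$$
We have $v^2\le1$ and $\nu^2/S\ge1+\ln(\nu^2/S)$. Each update therefore lowers $V+\ln\det P$ by at least $2\ln\vartheta$. After $m$ updates with samples from $[0,t]$, Hadamard's inequality in the basis of (3) yields
$$2m\ln\vartheta\le\|x(0)\|^2+\ln\det P^{-1}\le\|x(0)\|^2+2ht+n\ln(1+m)+2n^2\ln(1+t)+C .$$
So every turn terminates, and the rate is at most $h/\ln\vartheta$.

After a turn, each examined sample is within $\vartheta$ of the publicly known value $g\hat z$. Every agent thus knows $Hx$ on $[0,t_k]$ to within $\vartheta+1$. The accuracy follows from (2) and Lemma 1. With the turn times of Theorem 1, the transmissions of an agent are at least $T$ apart. ∎

For $K>2$, this trigger approaches the rate $h/\ln(K-1)$, which is asymptotic to $h/\ln K$ for large $K$.

Next let $\dot x=Ax+w$, where $w$ is measurable with values in a known compact convex set $W=-W$. Call a trajectory *quiet* on an interval if $\|Hx\|_\infty\le1$ there. Redefine $\mathcal X_t$ as the set of values $x(t)$ of trajectories that are quiet on $[0,t]$. As before, $\rho_t$ is the optimal centralized error, and accuracy is measured against it.

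Choose $T>0$ such that every trajectory quiet on $[0,1]$ satisfies $\|Hx\|_\infty\le2$ on $[0,1+2T]$. Such a $T$ exists because observability bounds $x(1)$ for these trajectories. It is a property of the centralized problem alone.

**Proposition 2.** *With process disturbances, every connected graph admits a $20$-accurate node-based protocol with rate at most $12(\gamma+n)/T$ and MIET at least $T/(24\gamma+12n)$.*

*Proof.* We maintain the following property. Any two scenarios with the same reports in rounds $0,\dots,k$ satisfy
$$\|H(x-x')\|_\infty\le20\quad\text{on }[0,t_k]. \tag{11}$$
Then $(x-x')/20$ is a quiet trajectory, so $\|H(x-x')\|_\infty\le40$ on $[0,t_{k+2}]$. Hence $x(t)-x'(t)\in40\mathcal X_t$ for $t\le t_{k+2}$, which gives $20$-accuracy. In round $0$, each agent reports a piecewise linear function within $1$ of its measurements, which ensures (11).

In round $k+1$, all agents select the same scenario $x'$ consistent with the earlier reports. Setting both disturbances to zero after $t_k$ does not change those reports. Therefore $x(t_k)-x'(t_k)\in40\mathcal B_T$.

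By the choice of $T$, the disturbance acting during $[t_k,t_{k+1}]$ changes each output by at most $2$. The new measurements are thus those of an undisturbed system with initial state $x(t_k)$ and noise bound $3$. Run one round of (5)–(7) on them, with time measured from $t_k$, $\theta=2$, $\beta=4$, local fits of tolerance $3$, and initial body $Z=x'(t_k)+41\mathcal B_T$.

Since $3+1\le\beta$ and $6+1\le2\beta$, the proof of Lemma 4 shows that $Z$ always contains $x(t_k)+\mathcal B_T$. There are thus at most $n\log_241<6n$ reports. At the end, $Z-Z\subset16\mathcal B_T$. Adding the effects of the two disturbances gives (11) on $[t_k,t_{k+1}]$. The reports are delivered as in Theorem 2, with $b=6n$. ∎

## 4. Optimal Rates of Node-based and Edge-based Observers

Throughout this section $a>0$. The lower bounds allow unlimited packet sizes, memory and computation, and any use of timing or silence.

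### 4.1 Forcing Transmissions

A *sign function* is a measurable map $[0,\infty)\to\{-1,1\}$.

**Lemma 6.** *Let $m\le N$, let $\Delta_1,\dots,\Delta_m>0$, and put $\Delta=\max_j\Delta_j$. Suppose that each tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ of sign functions is assigned the measurements $y^\sigma$ of some scenario, with the following properties.*

*(A1) The value $y_i^\sigma(t)$ depends only on the functions $\sigma_l$, $l\ne i$, on $[0,t-\Delta]$ and, if $i\le m$, on $\sigma_i$ on $[0,t]$.*

*(A2) Let $\sigma^+$ and $\sigma^-$ coincide except that $\sigma_j^\pm=\pm1$ on $(s,\infty)$, and put $t=s+\Delta_j$. Then there are scenarios whose measurements agree with $y^{\sigma^\pm}$ on $[0,t]$ and whose states satisfy $\|H(x^+(t)-x^-(t))\|_\infty>2K$.*

*Then every $K$-accurate protocol has a scenario in which each agent $j\le m$ transmits in every interval $(s,s+\Delta_j]$ with $s\ge t_{\rm s}$.*

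*Proof.* We construct $\sigma$ in stages. At each stage, $\sigma_j$ has been fixed on an interval $[0,s_j]$. Initially $s_j=t_{\rm s}$, and $\sigma_j=1$ on that interval. The *candidates* are the $2^m$ tuples obtained by continuing each $\sigma_j$ with a constant sign. A transmission is *new* if it is made by an agent $j\le m$ at a time greater than $s_j$.

Let $t^*=\min_j(s_j+\Delta_j)$, so that $t^*-\Delta\le s_l$ for all $l$. By (A1), up to time $t^*$ the measurements of an agent $j$ can vary among the candidates only if $j\le m$, only after $s_j$, and only through the sign chosen for $\sigma_j$. By the first-difference principle, the executions of all candidates on $[0,t^*]$ agree until the first new transmission in any of them.

Suppose there is no new transmission up to $t^*$. Let $j$ attain the minimum defining $t^*$, and take two candidates that differ only in the sign of $\sigma_j$. Any agent other than $j$ has the same information at $t^*$ in both. This contradicts (A2) and Lemma 1.

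So there is a first new transmission, say by agent $j$ at time $t'\le t^*$. It occurs in all candidates that share the corresponding sign of $\sigma_j$. Fix that sign on $(s_j,t']$, set $s_j=t'$, and repeat.

Every new candidate agrees on $[0,t']$ with an old candidate having that sign. Hence the successive times $t'$ are nondecreasing, and every selected transmission persists at all later stages. It also occurs for the limiting tuple, in which any undefined tail is given a constant sign.

The selected transmissions are distinct, and bounded intervals contain only finitely many. Thus $t'\to\infty$. Since $s_j\ge t'-\Delta_j$, every $s_j$ tends to infinity, in steps of length at most $\Delta_j$. ∎

### 4.2 The Event-Rate Theorem

**Theorem 3.** *Let $a>0$, $N\ge\max\{n,2\}$ and $K'>K>1$. There is an observable choice of sensors for which, on any graph, every $K$-accurate node-based protocol has rate at least $h_*/\ln K'$ and MIET at most $\ln K'/a$. Consequently, if $\mathcal G$ is complete and $K>2$, then*
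$$\frac{h_*}{\ln K}\le R(A,\mathcal G,K)\le\frac{h}{\ln K}.$$
*If in addition the unstable eigenvalues are real, then*
$$R(A,\mathcal G,K)=\frac{h}{\ln K}.$$

*Proof.* Use real Jordan coordinates, so that $A=\operatorname{diag}\{A_+,A_-\}$, where $A_+$ carries the unstable eigenvalues. Write $A_+=D+E$, where $E$ is the nilpotent part and $D=\operatorname{diag}\{D_1,\dots,D_m\}$. Each $D_j$ has size one or two and equals $a_jI$ plus a skew-symmetric matrix. We have $\sum_ja_j=h_*$, and we number the blocks so that $a_1=a$.

Put $\Delta_j=\ln K'/a_j$ and $\Delta=\max_j\Delta_j$. Choose $\eta\in(0,1)$ with $(1-\eta)^2K'-\eta>K$. Rescaling the Jordan chains makes $E$ arbitrarily small without changing $D$. By dominated convergence, we may therefore assume that
$$h_*\int_{-\infty}^{\Delta}\|e^{A_+u}-e^{Du}\|\,du\le\eta. \tag{12}$$

For $j\le m$, let $H_j$ consist of finitely many unit rows supported on block $j$, chosen so that $\|H_jz\|_\infty\ge(1-\eta)\|z\|$ for $z$ in that block. Put $H_j=0$ for $j>m$. To ensure observability, give agent $1$ the coordinates of $A_-$ as additional outputs. These coordinates and their measurements will be zero, and we omit them below.

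Choose a unit vector $e_l$ in block $l$ and put $\phi_l(s)=e^{-a_ls}e^{Ds}e_l$. Then $\|\phi_l(s)\|=1$ and $e^{D(t-s)}\phi_l(s)=e^{a_l(t-s)}\phi_l(t)$. For an interval $J$, define
$$\Phi_l(t;J)=(1-\eta)a_l\int_{J\cap[0,\infty)}e^{A_+(t-s)}\sigma_l(s)\phi_l(s)\,ds .$$
Set
$$x(t)=\sum_l\Phi_l(t;\mathbb R),\qquad y_j^\sigma(t)=H_j\Big[\Phi_j(t;(-\infty,t])+\sum_{l\ne j}\Phi_l(t;(-\infty,t-\Delta])\Big] \tag{13}$$
for $j\le m$, and $y_j^\sigma=0$ for $j>m$. Then $\dot x=A_+x$, the measurements are continuous, and (A1) holds. For $j\le m$,
$$H_jx(t)-y_j^\sigma(t)=H_j\Big[\Phi_j(t;(t,\infty))+\sum_{l\ne j}\Phi_l(t;(t-\Delta,\infty))\Big].$$
By (12), replacing $A_+$ with $D$ changes the bracket by at most $\eta$ in norm. After this replacement, $H_j$ annihilates the terms with $l\ne j$, and the first term has norm at most $1-\eta$. Thus the noise is bounded by $1$.

In the setting of (A2), $x^+(t)-x^-(t)=2\Phi_j(t;(s,\infty))$, evaluated with $\sigma_j=1$. With $D$ in place of $A_+$, this equals $2(1-\eta)K'\phi_j(t)$. By (12),
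$$\|H_j(x^+(t)-x^-(t))\|_\infty\ge2\big[(1-\eta)^2K'-\eta\big]>2K .$$

Lemma 6 now gives a rate of at least $\sum_j1/\Delta_j=h_*/\ln K'$ and an MIET of at most $\Delta_1$. Letting $K'\downarrow K$ and applying Theorem 1 proves the remaining claims. ∎

**Remark 2.** For one scalar sensor and a prescribed trigger, an event rate of the form $a/\ln K$ appears in [12, Lemma 3], with zero delay and with $K$ the factor by which an event reduces the error. Theorem 3 ranges over all deterministic protocols and all sensor arrangements. It is a counterpart of the data-rate theorem [11] for event counts: in the worst case, an event is worth $\log_2K$ bits, however large its packet is.

### 4.3 General Graphs

By Lemma 2(i), there is $K_0=K_0(A)>1$ such that $2\kappa(\ln K/(4a))\le\sqrt K$ for all $K\ge K_0$. For $A=aI_n$ one can take $K_0=16$.

**Theorem 4.** *Let $a>0$ and $K\ge K_0(A)$, and let $\mathcal G$ be connected with $N\ge\max\{n,2\}$. Then*
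$$\frac{\gamma a+h}{4\ln K}\le R\le\frac{96\gamma a+4h}{\ln K},\qquad \frac{(N-1)a}{2\ln K}\le R_{\rm edge}\le\frac{16(N-1)a}{\ln K}.$$
*The node-based upper bound is achieved with MIET at least $\ln K/(48a(4\gamma+n))$. The edge-based upper bound is achieved by a periodic protocol.*

*Proof.* *Upper bounds.* Put $T=\ln K/(8a)$, $\theta=\sqrt K$ and $\beta=2$. Then $2\le2\kappa(2T)\le\theta$, so $\theta\beta\kappa(2T)\le K$ and $b\le n\ln(2\theta^2)/\ln\theta\le3n$. Theorem 2 gives the node-based claims.

In the edge-based case, collect all local fits along a spanning tree in each round, and send the complete list back. This takes $2(N-1)$ transmissions per round. By (4), initial states giving the same list differ by an element of $4\mathcal B_{t_k}$. The protocol is therefore $2\kappa(2T)$-accurate, and hence $K$-accurate.

*Lower bounds.* Fix $K'>K$. Give all the sensors from the proof of Theorem 3 to agent $1$, and give the other agents zero measurements. Use only the sign function $\sigma_1$, with
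$$x(t)=\Phi_1(t;\mathbb R),\qquad y_1(t)=H\Phi_1(t;(-\infty,t]).$$
The estimates in that proof show that this is a scenario and that (A2) holds for $j=1$.

Suppose $\sigma_1$ is fixed on $[0,s]$, where $s\ge t_{\rm s}$, and consider its two constant continuations. By Lemma 1, each agent $i\ne1$ receives a packet during $(s,s+\Delta_1]$ in at least one of them. By the first-difference principle, agent $1$ transmits during that interval in at least one of them.

For a node-based protocol, the senders in the two continuations together form a dominating set. One continuation therefore has at least $\gamma/2$ transmissions in the interval. For an edge-based protocol, one continuation has at least $(N-1)/2$. Choose that continuation and repeat on the next interval. Letting $K'\downarrow K$ gives $R\ge\gamma a/(2\ln K)$ and the stated bound on $R_{\rm edge}$.

Theorem 3 also gives $R\ge h/(2\ln K)$. Averaging the two bounds on $R$ completes the proof. ∎

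**Remark 3.** In [1], node-based and edge-based mechanisms receive parallel guarantees. Theorem 4 shows that their worst-case limits differ. Edge-based triggering improves on periodic communication by at most a constant factor, while node-based triggering replaces $N$ with $\gamma+h/a$.

### 4.4 Time-Triggered Protocols and Accuracy Factors below Two

**Theorem 5.** *Let $A$ be diagonalizable with real eigenvalues, all at least $\underline a>0$, and let $\mathcal G$ be any connected graph.*

*(i) If $K>1$ and $n>4K^2\ln N$, then $R_{\rm time}\ge N\underline a/\ln K$.*

*(ii) If $1\le K<2$ and $n\ge144(2-K)^{-2}\ln N$, then $R\ge N\underline a/\ln(6/(2-K))$.*

*Proof.* Take $A$ diagonal with nondecreasing entries. Let $0<\mu\le1$ satisfy $n\ge4\mu^{-2}\ln N$. Choose $q_1,\dots,q_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For $i\ne j$, the maximal form of Hoeffding's inequality [19] gives
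$$\Pr\Big\{\max_{m\le n}\Big|\sum_{l\le m}q_{il}q_{jl}\Big|>\mu\Big\}\le2e^{-n\mu^2/2}\le2N^{-2}.$$
There are fewer than $N^2/2$ pairs, so we can fix vectors for which none of these events occurs. For $u\ge0$, the diagonal entries of $e^{-Au}$ are nonincreasing and lie in $(0,1]$. Summation by parts gives $|q_i^{\mathrm T}e^{-Au}q_j|\le\mu$ for $i\ne j$.

Set $H_i=\operatorname{col}\{q_i^{\mathrm T},I_n\}$. Since $n^{-1/2}\le\mu$, we obtain the following property.

(P) For $u\ge0$, every entry of $He^{-Au}q_j$ has modulus at most $\mu$, except possibly the first output of agent $j$. That output lies in $[0,e^{-\underline au}]$ and equals $1$ at $u=0$.

(i) Choose $K'>K$ with $n\ge4K'^2\ln N$, and put $\mu=1/K'$. Suppose agent $j$ has no scheduled transmission in $(s,t]$, where $s\ge t_{\rm s}$ and $t=s+\ln K'/\underline a$. Consider $x^\pm(r)=\pm K'e^{A(r-t)}q_j$.

By (P), admissible noise can make the measurements of agent $j$ zero on $[0,s]$, and those of all other agents zero on $[0,t]$. The other agents then have the same information at $t$ in both scenarios. However, $q_j^{\mathrm T}(x^+(t)-x^-(t))=2K'$, which contradicts Lemma 1. Every agent therefore has rate at least $\underline a/\ln K'$. Let $K'\downarrow K$.

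(ii) Put $\eta=(2-K)/3$, $\mu=\eta/2$ and $\Delta=\ln(2/\eta)/\underline a$. We apply Lemma 6 with $m=N$ and all $\Delta_j=\Delta$. Let the first measurement of agent $j$ be the solution of
$$\dot p_j=-\underline a\,p_j+\underline a(1-\eta)\sigma_j,\qquad p_j(0)=0,$$
and let all other measurements be zero. Since $|p_j|\le1-\eta$, this is a scenario with $x=0$, and (A1) holds.

For (A2), take $x^\pm(r)=\pm2(1-\eta)e^{A(r-t)}q_j$, where $t=s+\Delta$. By (P), all its outputs on $[0,t]$ have modulus at most $\eta$, except for the first output of agent $j$ on $(s,t]$. So only that output needs checking.

For the sign $+$ and $r=s+u\le t$, we have $p_j(r)\ge(1-\eta)(1-2e^{-\underline au})$ and $q_j^{\mathrm T}x^+(r)\ge0$. Hence
$$-1\le q_j^{\mathrm T}x^+(r)-p_j(r)\le(1-\eta)\big(2e^{-\underline a(\Delta-u)}+2e^{-\underline au}-1\big)\le(1-\eta)(1+\eta)\le1,$$
where the third inequality uses convexity in $u\in[0,\Delta]$. The sign $-$ is symmetric. Holding the noise constant after $t$ gives two scenarios. Finally,
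$$q_j^{\mathrm T}(x^+(t)-x^-(t))=4(1-\eta)>2K .$$
Lemma 6 gives a rate of at least $N/\Delta$. ∎

**Remark 4.** For $A=aI_n$ and fixed $K$, both parts of Theorem 5 allow $N$ to be exponential in $n$. The supremum of $R$ over complete graphs thus grows at least exponentially in $n$ for $K<2$, and equals $na/\ln K$ for $K>2$. The supremum of $R_{\rm time}$ grows at least exponentially for every fixed $K>1$.

## 5. Numerical Examples

The following values are evaluations of the bounds proved above. No simulation is involved.

*Example 1 (A large broadcast network).* Let $A=I_{500}$, $N=10^6$ and $K=3$, with $\mathcal G$ complete. Since $4K^2\ln N<498$, Theorem 5(i) applies. The edge-based lower bound also applies, because its proof does not use $K\ge K_0$.

| Protocol class | Worst-case transmissions per unit time |
|---|---|
| Optimal node-based | $500/\ln3\approx455.1$ |
| Least-squares trigger (10), suitably tuned | at most $722$ |
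| Any edge-based | more than $455{,}000$ |
| Any time-triggered node-based | more than $910{,}000$ |

The rate in the first row can be approached with any prescribed MIET below $\ln(3/2)\approx0.405$.

*Example 2 (The three-inertia system of [1,4]).* This system has a Jordan block of size two at $0$ and simple eigenvalues $\pm\mathrm i$ and $\pm\mathrm i\sqrt3$. Under $e^{At}$, one Jordan basis vector grows linearly and the others stay bounded. The proof of Lemma 2(ii) then gives $\operatorname{vol}\mathcal B_t\ge c_0/(1+t)$. On a complete graph, (9) bounds the total number of transmissions up to time $t$ by $\ln t/\ln\theta+O(1)$, even under persistent noise. The mechanisms of [1] contain a timeout, so their event count grows linearly in $t$.

## 6. Conclusion

On a complete graph, coming within a factor $K>2$ of the centralized error costs at most $h/\ln K$ events per unit time, up to an arbitrarily small amount and regardless of the number of agents. This value is exact for worst-case sensors, sufficiently many agents and real unstable eigenvalues. On general graphs and for large $K$, the domination number determines the additional node-based cost up to absolute constants.

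The case $K=2$ and the exact constant for complex unstable eigenvalues remain open. The constructions also rely on a known noise bound, a shared model and delay-free delivery, and we have not determined the cost of relaxing these assumptions.

## References

[1] Y. Liu, X. Li and S. Li. Distributed observers with dynamic event-triggered communication. arXiv:2604.10596, 2026.

[2] S. Park and N. C. Martins. Design of distributed LTI observers for state omniscience. *IEEE Trans. Automat. Control*, 62, 2017.

[3] A. Mitra and S. Sundaram. Distributed observers for LTI systems. *IEEE Trans. Automat. Control*, 63, 2018.

[4] T. Kim, C. Lee and H. Shim. Completely decentralized design of distributed observer for linear systems. *IEEE Trans. Automat. Control*, 65, 2020.

[5] A. Girard. Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Automat. Control*, 60, 2015.

[6] S. Trimpe. Event-based state estimation: an emulation-based approach. *IET Control Theory Appl.*, 11, 2017. See also arXiv:1511.05223.

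[7] S. Trimpe and R. D'Andrea. An experimental demonstration of a distributed and event-based state estimation algorithm. *IFAC World Congress*, 2011.

[8] J. Sijs and M. Lazar. Event based state estimation with time synchronous updates. *IEEE Trans. Automat. Control*, 57, 2012.

[9] J. W. Marck and J. Sijs. Relevant sampling applied to event-based state-estimation. *SENSORCOMM*, 2010.

[10] K. J. Åström and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. *IEEE Conf. Decision and Control*, 2002.

[11] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control*, 49, 2004.

[12] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti. The value of timing information in event-triggered control. *IEEE Trans. Automat. Control*, 65, 2020. Lemma numbering as in arXiv:1609.09594.

[13] M. Milanese and A. Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. *Automatica*, 27, 1991.

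[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[15] S. S. Vempala, R. Wang and D. P. Woodruff. The communication complexity of optimization. *ACM–SIAM Symp. Discrete Algorithms*, 2020. arXiv:1906.05832.

[16] R. J. Gardner. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.*, 39, 2002.

[17] P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. *Ann. Discrete Math.*, 13, 1982.

[18] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
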